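# Exactly Valid Prediction Sets of Minimax Size from Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor that sees every label makes independent errors at exactly the nominal rate. Under semi-bandit feedback, a label is revealed only when it lies in the prediction set, so the predictor censors its own data. We show that exact validity survives this censoring, even when the sets themselves must be learned, and we determine the cost in set size. For any class of VC dimension $d$ whose sets hold at most $S$ of $K$ labels and can exceed the target coverage, we give an exactly valid algorithm with set-size regret $\tilde O(\sqrt{SKdT}+Kd)$. We prove a matching lower bound. The main component is a tuning-free calibration rule with independent errors on every exchangeable sequence. For a fixed score and i.i.d. data, its regret under smooth losses is within an additive constant of full-feedback conformal prediction. The two disagree on $O(T^{1/4})$ rounds in expectation, which is optimal.

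## 1 Introduction

Conformal prediction turns a model into a predictor of label sets with a prescribed coverage rate $\alpha$. Its basic online theorem states that, on exchangeable data, the errors of the smoothed conformal predictor are independent and each has probability exactly $1-\alpha$ (Vovk, 2002; Vovk et al., 2005). The proof ranks the new example among all earlier ones, so it needs their labels.

Ge, Bastani and Bastani (2025) observed that these labels are often unavailable. The user of a retrieval system can identify the right document only if the system displays it. They call this *semi-bandit feedback*, and their experiments show that plugging the revealed scores into an empirical quantile destroys coverage. Their algorithm instead approaches the optimal threshold from the conservative side. With high probability it never undercovers, and its regret is $O(\sqrt{T\log T})$ for losses that are Lipschitz in coverage.

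Their work leaves two questions open. First, is conservatism necessary, or does exact conformal prediction exist in this model? Second, how small can the sets be? Their score is fixed, and their assumption on the loss excludes set size in general. To make sets small, one must also learn *which* labels to display, and a label that is never displayed is never confirmed.

**Contributions.** We answer both questions.

- *Validity costs nothing.* A product-limit rule has exactly independent errors from the first round (Theorem 3.1).
- *Calibration costs a constant.* For smooth losses, this rule has the logarithmic regret of full-feedback conformal prediction up to $O(1)$ (Corollary 3.2). For strongly convex losses, no exactly valid threshold rule improves on this by more than $O(1)$, even with full feedback (Theorem 6.2). Censoring changes the outcome of $O(T^{1/4})$ rounds, and this order is unavoidable (Theorem A.3).
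- *Learning the sets costs a factor $\sqrt{K/S}$.* The minimax set-size regret over VC classes is $\tilde\Theta(\sqrt{SKdT})$ once $T$ exceeds a multiple of $Kd/S$ (Theorems 3.3 and 6.1). With full feedback the leading term is $\tilde O(S\sqrt{dT})$. Our upper bound holds under exact validity and also under the guarantee of Ge et al.

**Related work.** Yang et al. (2026) control long-run coverage for thresholds of a fixed score under adversarial semi-bandit feedback. Gollapudi et al. (2026) choose among $n$ rules with size regret $\tilde O(\sqrt{nT})$, which gives $\tilde O(T^{3/4})$ for intervals. Their feedback is weaker than ours and their validity is pathwise, so the guarantees are not directly comparable. Our regret is logarithmic in the number of rules. For intervals it matches the $\tilde O(\sqrt T)$ rate that Srinivas (2026) obtains with full feedback. Gui et al. (2026) compare online predictors by counting disagreements, as we do.

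The same censoring arises in inventory control. Huh et al. (2011) prove convergence of a Kaplan–Meier policy for discrete demand, and Besbes and Muharremoglu (2013) compare the orders of censored and uncensored regret. Neither gives exact validity.

Several ingredients are known. Our product-limit weights come from predictive inference with censored data (Berliner and Hill, 1988; Coolen and Yan, 2004). Lemma 4.1 is an online counterpart of the independence of spacings under adaptive progressive censoring (Cramer and Iliopoulos, 2010). Using centroid inequalities on order polytopes follows Kahn and Linial (1991).

Algorithm 2 builds on policy elimination (Dudík et al., 2011) and on low-variance exploration for single-label rewards (Erez et al., 2024b). Cohen et al. (2025) use multiplicative weights for a related label-covering task. The hidden-label construction in Theorem 6.1 is in the spirit of Erez et al. (2024a).

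## 2 Problem Formulation

Fix $\alpha\in(0,1)$, and let $\beta=1-\alpha$ and $\bar\alpha=(1+\alpha)/2$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $\alpha$.

Unless stated otherwise, the examples $(x_t,y_t^*)$ are i.i.d. from an unknown distribution $D$ on $\mathcal X\times\mathcal Y$. On round $t$, the algorithm sees $x_t$ and outputs $C_t\subseteq\mathcal Y$. If $y_t^*\in C_t$, the round is *covered* and $y_t^*$ is revealed. Otherwise the round is *missed*, and nothing more is revealed.

We consider two correctness properties.

- An algorithm is *exactly valid* if the indicators $\mathbb 1(y_t^*\in C_t)$ are i.i.d. Bernoulli$(\alpha)$ for every exchangeable sequence of examples.
- It is *safe* if, with probability at least $1-1/T$, its coverage probability given the past is at least $\alpha$ on all $T$ rounds. This is the type of guarantee proved by Ge et al.

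Randomizing between $\mathcal Y$ and $\varnothing$ satisfies both, so we also need to measure efficiency.

**Calibrating a score.** Given $f:\mathcal X\times\mathcal Y\to\mathbb R$, the algorithm chooses a threshold $\tau_t$ before seeing $x_t$ and outputs
$$C_t=\{y:(f(x_t,y),\xi_t)>\tau_t\}.$$
Here the $\xi_t$ are independent uniform tie-breakers, pairs are ordered lexicographically, and $\tau_t=\pm\infty$ is allowed. Write $s_t=(f(x_t,y_t^*),\xi_t)$, and let $\theta_t=\mathbb P[s_t>\tau_t\mid\tau_t]$ be the coverage of the chosen threshold. For a loss $\psi:[0,1]\to\mathbb R$, the regret is
$$R_T=\sum_{t\le T}\mathbb E[\psi(\theta_t)-\psi(\alpha)].$$
Ge et al. study Lipschitz losses. We also study smooth ones, which include expected set size whenever it varies smoothly with coverage near $\alpha$.

**Assumption 2.1.** The loss is bounded, and $\psi(\theta)=\psi(\alpha)+\psi_1(\theta-\alpha)+\psi_2(\theta-\alpha)^2+O(|\theta-\alpha|^3)$.

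Our benchmark is the full-feedback smoothed conformal predictor run on the same examples. It independently rounds $\alpha t$ to an adjacent integer $\rho_t^\circ$ with mean $\alpha t$. Its threshold is the $\rho_t^\circ$-th largest of $s_1,\dots,s_{t-1}$, where ranks $0$ and $t$ mean $+\infty$ and $-\infty$. Let $\theta_t^\circ$ be its coverage and $R_T^\circ$ its regret. The probability that exactly one of the two predictors covers round $t$ is $\mathbb E|\theta_t-\theta_t^\circ|$.

**Learning the sets.** Let $|\mathcal Y|=K$. Let $\mathcal H$ be a class of rules $h:\mathcal X\to2^{\mathcal Y}$ whose graphs $\{(x,y):y\in h(x)\}$ have VC dimension $d\ge1$ and satisfy the usual measurability conditions.

A *mixture* $p$ is a finitely supported distribution on $\mathcal H\cup\{\varnothing,\mathcal Y\}$. Write $p(x,y)=\mathbb P_{h\sim p}[y\in h(x)]$, and define
$$\mathrm{cov}(p)=\mathbb E\,p(x,y^*),\qquad \mathrm{size}(p)=\mathbb E\sum_y p(x,y),\qquad V(a)=\inf\{\mathrm{size}(p):\mathrm{cov}(p)\ge a\}.$$
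The set-size regret is
$$R_T^{\rm size}=\sum_{t\le T}\mathbb E|C_t|-T\,V(\alpha).$$

**Assumption 2.2.** For a known $S\in[1,K]$, we have $|h(x)|\le S$ for all $h\in\mathcal H$ and all $x$, and $V(\bar\alpha)\le S$.

The second condition holds if some rule in $\mathcal H$ has coverage at least $\bar\alpha$. Every class and distribution satisfy the assumption with $S=K$.

## 3 Algorithms

### 3.1 Calibrating a score

We use only previously revealed scores, or $\pm\infty$, as thresholds. Every observation is then a comparison between examples, and the law of these comparisons does not depend on $D$.

Let $\sigma_1>\dots>\sigma_m$ be the scores revealed so far, with $\sigma_0=+\infty$ and $\sigma_{m+1}=-\infty$. Let $c_j$ count the rounds missed with threshold $\sigma_j$. Define
$$n_j=\sum_{i=j}^m(1+c_i),\qquad \pi_j=\prod_{i=1}^j\frac{n_i}{n_i+1}.\tag{1}$$
In particular, $n_{m+1}=0$ and $1=\pi_0>\dots>\pi_{m+1}=0$.

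> **Algorithm 1: Product-limit calibration.** On each round $t$:
> 1. Compute (1), and find $J$ with $\pi_{J-1}\ge\beta>\pi_J$.
> 2. Set $\tau_t=\sigma_J$ with probability $q=(\pi_{J-1}-\beta)/(\pi_{J-1}-\pi_J)$, and $\tau_t=\sigma_{J-1}$ otherwise.
> 3. If the round is covered, insert $s_t$ into the list with counter $0$. Otherwise, increment the counter of $\tau_t$.

**Theorem 3.1.** *Algorithm 1 is exactly valid. For every $D$ and $f$, it satisfies*
$$\sum_{t=1}^\infty\mathbb E(\theta_t-\theta_t^\circ)^2\lesssim1\tag{2}$$
*and*
$$\sum_{t=1}^T\mathbb E|\theta_t-\theta_t^\circ|\lesssim T^{1/4}.\tag{3}$$

**Corollary 3.2.** *If $\psi$ is $1$-Lipschitz, then $|R_T-R_T^\circ|\lesssim T^{1/4}$ and $R_T\lesssim\sqrt T$. Under Assumption 2.1, both $R_T$ and $R_T^\circ$ equal $\psi_2\alpha\beta\log T+O(1)$.*

### 3.2 Learning the sets

To *deploy* a mixture $g$, we draw $h_t\sim g$ independently on each round and use one of two modes.

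- In *safe mode*, we output $h_t(x_t)$. Collecting $n$ samples takes $n$ rounds.
- In *exact mode*, we run a fresh copy of Algorithm 1 with input $(x_t,h_t)$ and score $\mathbb 1(y\in h_t(x_t))$. Its output is $\varnothing$, $h_t(x_t)$ or $\mathcal Y$. Call a round *usable* if $(1,\xi_t)>\tau_t$, in which case $C_t\supseteq h_t(x_t)$. To collect $n$ samples, we run for exactly $\lceil2n/\alpha\rceil$ rounds and keep the first $n$ usable ones.

A sample consists of $x_t$, $h_t$ and, if $y_t^*\in h_t(x_t)$, the label.

We need one mixture whose samples let us evaluate all remaining candidates. Given a finite set $\mathcal A$ of mixtures, labeled examples $z_1,\dots,z_m$ and $\gamma>0$, start from $w_1\equiv1$ and set
$$b_i=\frac{\sum_{p\in\mathcal A}w_i(p)\,p}{\sum_{p\in\mathcal A}w_i(p)},\qquad w_{i+1}(p)=w_i(p)\Big(1+\frac{\gamma\,p(z_i)}{b_i(z_i)+\gamma}\Big),\qquad b=\frac1m\sum_{i=1}^m b_i.\tag{4}$$

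Let $L=d\log(3KT)$, and let $A$ be a large constant depending only on $\alpha$. Put $\epsilon_k=2^{-k}$. Let $\epsilon=\epsilon_r$ be the largest of these numbers that is at most $\min\{\beta/8,\sqrt{KL/(ST)}\}$, and put $a=\alpha+3\epsilon$.

> **Algorithm 2: Learning prediction sets.** Stop as soon as $T$ rounds have elapsed.
> 1. Deploy $\mathcal Y$ for $\lceil AL/\epsilon\rceil$ samples. Form $\mathcal H'$ by keeping one rule for each behavior of $\mathcal H$ on these inputs. Let $\mathcal A_0$ consist of all mixtures of two members of $\mathcal H'\cup\{\varnothing,\mathcal Y\}$ whose weights are multiples of $\epsilon/K$.
> 2. For $k=1,\dots,r$:
>    - Deploy $\mathcal Y$ for $\lceil AL/\epsilon_k\rceil$ samples. Compute $b$ from (4) with $\mathcal A=\mathcal A_{k-1}$ and $\gamma=\epsilon_k$.
>    - Let $g_k$ draw $\mathcal Y$ with probability $\omega_k=\min\{1,5\epsilon_k/\beta\}$, and draw from $b$ otherwise. Deploy $g_k$ for $\lceil AL/\epsilon_k^2\rceil$ samples.
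>    - For $p\in\mathcal A_{k-1}$, let $\widehat{\rm cov}(p)$ be the average of $\mathbb 1(y^*\in h(x))\,p(x,y^*)/g_k(x,y^*)$ over these samples. Let $\widehat{\rm size}(p)$ be the average of $\sum_yp(x,y)$.
>    - Discard every $p$ with $\widehat{\rm cov}(p)<a-\epsilon_k$. Let $\hat p_k$ minimize $\widehat{\rm size}$ among the rest. Let $\mathcal A_k$ consist of the remaining $p$ with $\widehat{\rm size}(p)\le\widehat{\rm size}(\hat p_k)+11K\epsilon_k/\beta$.
> 3. Deploy $\hat p_r$ on all remaining rounds.

If a deployment yields too few samples, or all candidates are discarded, we deploy $\mathcal Y$ from then on.

**Theorem 3.3.** *Algorithm 2 is exactly valid in exact mode and safe in safe mode. Under Assumption 2.2, both modes satisfy*
$$R_T^{\rm size}\lesssim\sqrt{SKdT\log(3KT)}+Kd\log(3KT).$$

## 4 Proof of Theorem 3.1

Let $U_t$ be the probability that an independent copy of $s_t$ exceeds $s_t$. The $U_t$ are i.i.d. uniform, and almost surely round $t$ is covered if and only if $U_t<\theta_t$.

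Fix $t$, and let $0=u_0<u_1<\dots<u_{m+1}=1$ be the values corresponding to $\sigma_0,\dots,\sigma_{m+1}$ at the start of round $t$. Put $k_j=\sum_{i<j}c_i$. Counting rounds gives
$$n_j+k_j+j=t\qquad(1\le j\le m+1).\tag{5}$$

The *transcript* $\mathcal R_t$ records, for each earlier round, which list entry was used as the threshold and whether the round was covered. It also records the relative order of the revealed scores, but not their values. It determines all the quantities in (1).

Our first lemma gives the exact law of the revealed values.

**Lemma 4.1.** *Given $\mathcal R_t$, the vector $(U_1,\dots,U_{t-1})$ is uniform on a convex polytope. The ratios $B_j=(1-u_j)/(1-u_{j-1})$, $1\le j\le m$, are independent with $\mathbb P[B_j\le v\mid\mathcal R_t]=v^{n_j}$. Consequently, for $0\le j\le m+1$,*
$$\mathbb E[1-u_j\mid\mathcal R_t]=\pi_j,\qquad \mathbb E[(1-u_j)^2\mid\mathcal R_t]=\prod_{i\le j}\frac{n_i}{n_i+2}.$$

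*Proof.* Given the $U_i$, the probability of a feasible transcript is a product of coin probabilities determined by that transcript, times an indicator. The indicator says that the revealed values have the recorded order and that each missed value exceeds its threshold. These are linear constraints, which proves the first claim.

Integrating out the missed values leaves a density proportional to $\prod_{j=1}^m(1-u_j)^{c_j}$ on $u_1<\dots<u_m$. The substitution $1-u_j=B_1\cdots B_j$ has Jacobian $\prod_jB_j^{m-j}$. The density of $(B_j)$ is therefore proportional to $\prod_jB_j^{n_j-1}$ on $(0,1)^m$. The moment formulas follow, and both sides vanish for $j=m+1$. ∎

Next, we isolate the variance caused by censoring. Let $q_j=1$ for $j<J$ and $q_J=q$. Define
$$a_j=\frac{k_j}{t(n_j+1)^2},\qquad \Delta_j=\pi_{j-1}-\pi_j=\frac{\pi_{j-1}}{n_j+1}.$$

**Lemma 4.2.** *We have*
$$\mathbb E[(\theta_t-\theta_t^\circ)^2\mid\mathcal R_t]\lesssim t^{-2}+\sum_{j\le J}q_ja_j,\qquad \mathbb E[(\theta_t^\circ-\theta_t)_+^2\mid\mathcal R_t]\lesssim t^{-2}+\sum_{j\le J}q_j^2a_j.$$

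*Proof.* All moments in this proof are conditional on $\mathcal R_t$. Let $\rho(j)$ be the rank of $u_j$ among all of $U_1,\dots,U_{t-1}$, including the missed values, with $\rho(0)=0$ and $\rho(m+1)=t$. Let $\rho_t$ be the rank of $\theta_t$.

The ranks and the transcript are functions of the ordering permutation and the coins, so they are independent of the order statistics. Given the ranks, $1-u_j$ therefore has the law $\mathrm{Beta}(X_j,t-X_j)$, where $X_j=t-\rho(j)$. Comparing its moments with Lemma 4.1 gives
$$\mu_j:=\mathbb EX_j=t\pi_j,\qquad \mathbb E[X_j(X_j+1)]=t(t+1)\prod_{i\le j}\frac{n_i}{n_i+2}.$$
Subtracting $\mu_j(\mu_j+1)$ and using $\mu_j=\mu_{j-1}n_j/(n_j+1)$, we obtain
$$\mathrm{Var}\,X_j=\frac{n_j}{n_j+2}\Big(\mathrm{Var}\,X_{j-1}+\frac{\mu_{j-1}(\mu_{j-1}-n_j-1)}{(n_j+1)^2}\Big).$$
Since $\rho(j-1)\ge j-1$, equation (5) gives $\mu_{j-1}\le n_j+1+k_j\le t$. Hence
$$\mathrm{Var}\frac{\rho(j)}t\le\sum_{i\le j}a_i,\qquad \Delta_J^2\le\Big(\frac1t+\frac{k_J}{t(n_J+1)}\Big)^2\le\frac2{t^2}+2a_J.$$

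The mean of $\rho_t/t$ is $\alpha$, and the mean of $\rho(J-1)/t$ is $\alpha-q\Delta_J$. Thus
$$\mathbb E\Big(\frac{\rho_t}t-\alpha\Big)^2\le\sum_{j\le J}q_ja_j+q\Delta_J^2,\qquad \mathbb E\Big(\frac{\rho(J-1)}t-\alpha\Big)^2\le\sum_{j<J}a_j+q^2\Delta_J^2.$$
Two order statistics whose ranks differ by $\ell$ have mean squared distance $\ell(\ell+1)/(t(t+1))\le2\ell^2/t^2$. Both claims follow, since $|\rho_t^\circ-\alpha t|<1$ and $\theta_t\ge u_{J-1}$. ∎

To sum these bounds over time, we rewrite them as integrals over coverage levels. For $u\in(0,1)$, define
$$N_t(u)=\#\{i<t:\min(U_i,\theta_i)\ge u\},\qquad M_t(u)=\#\{i<t:\text{round } i\text{ is missed},\ \theta_i<u\},$$
$$\lambda_t(u)=\frac{\mathbb 1(\theta_t\ge u)\,M_t(u)}{t\,(N_t(u)+1)}.$$
On $(u_{j-1},u_j)$, we have $N_t(u)=n_j$ and $M_t(u)=k_j$.

**Lemma 4.3.** *We have*
$$\mathbb E(\theta_t-\theta_t^\circ)^2\lesssim t^{-2}+\int_0^{\bar\alpha}\mathbb E\lambda_t(u)\,du,\qquad \mathbb E(\theta_t^\circ-\theta_t)_+^2\lesssim t^{-2}+\int_0^{\alpha}\mathbb E\lambda_t(u)\,du.$$

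*Proof.* Let $\ell_j(v)$ be the length of $(u_{j-1},u_j)\cap[0,v]$. Then
$$\mathbb E\Big[\int_0^v\lambda_t(u)\,du\Bigm|\mathcal R_t\Big]=\sum_{j\le J}q_ja_j(n_j+1)\,\mathbb E[\ell_j(v)\mid\mathcal R_t].$$

Grünbaum's (1960) inequality states that a closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. By Lemma 4.1, the event $u_{j-1}\le1-\pi_{j-1}$ therefore has conditional probability at least $1/e$. Independently, $B_j\le n_j/(n_j+1)$ with probability at least $1/e$, where $B_{m+1}=0$.

When both events hold and $j\le J$, we have
$$u_j-u_{j-1}\ge\Delta_j\ge\frac{\beta}{n_j+1},\qquad \alpha-u_{j-1}\ge\pi_{j-1}-\beta\ge q_j\Delta_j.$$
In that case $\ell_j(\bar\alpha)\ge\beta/(2(n_j+1))$ and $\ell_j(\alpha)\ge q_j\beta/(n_j+1)$. Now apply Lemma 4.2. ∎

Our last lemma uses the fact that a round contributing to $\lambda_t(u)$ also has a chance to increase $N_t(u)$.

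**Lemma 4.4.** *For $u\le\bar\alpha$ and $1\le n\le T$,*
$$\sum_{t=n}^T\mathbb E\lambda_t(u)\lesssim\mathbb E\log\Big(1+\frac{\min\{N_{T+1}(u),M_{T+1}(u)\}}{N_n(u)+1}\Big).$$

*Proof.* We suppress $u$. Given the past and $\theta_t$, the increment $N_{t+1}-N_t$ is Bernoulli with mean $(1-u)\mathbb 1(\theta_t\ge u)$. Also $t\ge N_t+M_t+1$, so
$$\frac{M_t}{t(N_t+1)}\le\frac1{N_t+1}-\frac1{N_t+1+M_t}.$$
Since $M_t$ is nondecreasing,
$$(1-u)\sum_{t=n}^T\mathbb E\lambda_t\le\mathbb E\sum_{i=N_n+1}^{N_{T+1}}\Big(\frac1i-\frac1{i+M_{T+1}}\Big).$$
After cancellation, at most the first $\min\{N_{T+1},M_{T+1}\}$ positive terms remain. Use $1/i\le2\log(1+1/i)$ and $1-u\ge\beta/2$. ∎

*Proof of Theorem 3.1.* By Lemma 4.1, the probability of a miss given $\mathcal R_t$ is $(1-q)\pi_{J-1}+q\pi_J=\beta$. The transcript includes all earlier errors, so the errors are independent. Their law depends only on the relative order of the tie-broken scores, which is uniform for every exchangeable sequence. This proves exact validity.

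Let $Q_T=\sum_{t\le T}\mathbb E(\theta_t-\theta_t^\circ)^2$, which is finite. The Beta law of order statistics gives $\mathbb E(\theta_t^\circ-\alpha)^4\lesssim t^{-2}$. For $0<x\le1$, Markov's inequality yields
$$\sum_{t\le T}\mathbb P[|\theta_t-\alpha|\ge x]\lesssim\sum_{t\ge1}\min\Big\{1,\frac1{t^2x^4}\Big\}+\frac{Q_T}{x^2}\lesssim\frac{1+Q_T}{x^2}.\tag{6}$$

For $u>\alpha$, every round counted by $N_{T+1}(u)$ has $|\theta_t-\alpha|\ge|u-\alpha|$. For $u<\alpha$, the same holds for $M_{T+1}(u)$. Lemma 4.3, Lemma 4.4 with $n=1$, and Jensen's inequality therefore give
$$Q_T\lesssim1+\int_0^{\bar\alpha}\log\Big(1+\frac{1+Q_T}{(u-\alpha)^2}\Big)du\lesssim1+\log(1+Q_T).$$
This forces $Q_T\lesssim1$, which is (2). The refinement (3) is proved in Appendix A and is not used for Theorem 3.3. ∎

*Proof of Corollary 3.2.* The Lipschitz claims follow from (3) and $\mathbb E|\theta_t^\circ-\alpha|\lesssim t^{-1/2}$.

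For smooth losses, the linear term vanishes because $\mathbb E\theta_t=\alpha$. Conditioning on the rank $\rho_t$ gives
$$\mathbb E(\theta_t-\alpha)^2=\frac{\alpha\beta}{t+1}+\frac t{t+1}\mathrm{Var}\frac{\rho_t}t.$$
By Jensen's inequality, $\mathrm{Var}(\rho_t/t)\le2\mathbb E(\theta_t-\theta_t^\circ)^2+2/t^2$, which is summable by (2). The cubic remainder is also summable, since
$$|\theta_t-\alpha|^3\le4|\theta_t^\circ-\alpha|^3+4(\theta_t-\theta_t^\circ)^2.$$
The same computation applies to $\theta_t^\circ$. ∎

## 5 Proof of Theorem 3.3

Exact mode sometimes enlarges a set to $\mathcal Y$, at cost $K$. Our first lemma bounds the total of these costs independently of the length of the deployment.

**Lemma 5.1.** *Suppose $\mathrm{cov}(g)\ge\alpha+\eta$ with $0<\eta\le\beta/2$. Over any number of rounds of deploying $g$,*
$$\sum_t\big(\mathbb E|C_t|-\mathrm{size}(g)\big)\lesssim K/\eta.$$
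*For every $g$, a request for $n$ samples in exact mode returns the first $n$ terms of an i.i.d. sequence of safe-mode samples, except with probability at most $e^{-n/4}$.*

*Proof.* The first claim is trivial in safe mode. In exact mode, $C_t\subseteq h_t(x_t)$ unless $(0,\xi_t)>\tau_t$. Let $v_t$ be the probability of this event given $\tau_t$. If $v_t>0$, then
$$\theta_t=v_t+(1-v_t)\,\mathrm{cov}(g)\ge\alpha+\eta+v_t\beta/2.$$
By (6) and (2),
$$\sum_t\mathbb Ev_t\lesssim\sum_t\mathbb E(\theta_t-\alpha-\eta)_+\lesssim\int_\eta^1x^{-2}\,dx\le1/\eta.$$

Whether a round is usable depends only on $\tau_t$ and $\xi_t$. The triples $(x_t,y_t^*,h_t)$ on successive usable rounds are therefore i.i.d. Every covered round is usable. By exact validity, the number of covered rounds is binomial with mean at least $2n$, so a Chernoff bound finishes the proof. ∎

The next lemma controls the importance weights with no dependence on $K$.

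**Lemma 5.2.** *Suppose $z_1,\dots,z_m\sim D$ are independent and $\gamma m\ge\log(|\mathcal A|/\delta)$. With probability at least $1-\delta$, the mixture $b$ in (4) satisfies*
$$\mathbb E_{z\sim D}\frac{p(z)}{b(z)+\gamma}\le10\qquad\text{for all }p\in\mathcal A.$$

*Proof.* Let $Z_i=\gamma p(z_i)/(b_i(z_i)+\gamma)\in[0,1]$. Each update multiplies the total weight by at most $1+\gamma$. Hence
$$\sum_iZ_i\le2\log w_{m+1}(p)\le2\gamma m+2\log|\mathcal A|.$$
Let $\bar Z_i=\mathbb E[Z_i\mid z_1,\dots,z_{i-1}]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\sum_i(\bar Z_i/2-Z_i)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_i\bar Z_i\le2\sum_iZ_i+2\log(|\mathcal A|/\delta)\le10\gamma m$$
for every $p$. Divide by $\gamma m$ and use the convexity of $v\mapsto1/(v+\gamma)$. ∎

**Lemma 5.3.** *With probability at least $1-1/T$, every request for samples succeeds, and there is $p^*\in\mathcal A_0$ with*
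$$\mathrm{cov}(p^*)\ge a,\qquad \mathrm{size}(p^*)\le V(\alpha+4\epsilon)+3S\epsilon\tag{7}$$
*such that, for every $k\ge1$:*

1. *$p^*\in\mathcal A_k$ and $\mathrm{size}(\hat p_k)\le\mathrm{size}(p^*)+2S\epsilon_k$;*
2. *every $p\in\mathcal A_k$ has $\mathrm{cov}(p)\ge a-2\epsilon_k$ and $\mathrm{size}(p)\le\mathrm{size}(p^*)+13K\epsilon_k/\beta$.*

*Proof.* We analyze the full schedule, ignoring the stop at $T$. Let $\delta=\epsilon/(10T)$ and $m=\lceil AL/\epsilon\rceil$. Sauer's lemma gives $|\mathcal H'|\le(emK/d)^d$. Since $\epsilon\gtrsim T^{-1/2}$, we have $\log(2|\mathcal A_0|/\delta)\lesssim L\log A$, which is at most $AL/50$ for large $A$.

We use at most $5r+2\le10/\epsilon$ events, each failing with probability at most $\delta$. They include the sampling events of Lemma 5.1.

*The initial class.* The sets $\{x:h(x)\ne h'(x)\}$ have at most $(2emK/d)^{2d}$ traces on $2m$ points. By the $\epsilon$-net bound (Blumer et al., 1989), the probability that one of them has mass above $\epsilon$ and avoids $m$ random points is at most
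$$2(2emK/d)^{2d}\,2^{-\epsilon m/2}\le\delta.$$
Outside this event, every rule agrees with its representative except on inputs of mass at most $\epsilon$.

There is only one coverage constraint, so some mixture of two rules has coverage at least $\alpha+4\epsilon$ and size at most $V(\alpha+4\epsilon)+\epsilon$. Replace its rules by their representatives, and round the weight toward the one with greater coverage. The result satisfies (7).

*The estimates.* We have $g_k\ge\max\{b,\epsilon_k\}\ge(b+\epsilon_k)/2$ pointwise. Each term of $\widehat{\rm cov}(p)$ is unbiased and lies in $[0,1/\epsilon_k]$. By Lemma 5.2, its second moment is at most $\mathbb E[p/g_k]\le20$. Each term of $\widehat{\rm size}(p)$ ranges over an interval of length at most $S$. The Bernstein and Hoeffding inequalities give, for all $p\in\mathcal A_{k-1}$,
$$|\widehat{\rm cov}(p)-\mathrm{cov}(p)|\le\epsilon_k,\qquad|\widehat{\rm size}(p)-\mathrm{size}(p)|\le S\epsilon_k.\tag{8}$$

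*The elimination.* Suppose $p^*\in\mathcal A_{k-1}$. By (8), it passes the coverage test, and every mixture that passes has coverage at least $a-2\epsilon_k$.

The function $V$ is convex and nondecreasing with values in $[0,K]$, so it is $(2K/\beta)$-Lipschitz below $\bar\alpha$. Therefore
$$\mathrm{size}(\hat p_k)\ge V(a-2\epsilon_k)\ge V(\alpha+4\epsilon)-6K\epsilon_k/\beta.$$
Together with (7) and (8), this gives $\widehat{\rm size}(p^*)\le\widehat{\rm size}(\hat p_k)+11K\epsilon_k/\beta$. Thus $p^*\in\mathcal A_k$. The two size bounds follow from (8) and $\widehat{\rm size}(\hat p_k)\le\widehat{\rm size}(p^*)$. ∎

*Proof of Theorem 3.3.* In exact mode, the mixture and length of each deployment are fixed before it starts. Its examples are exchangeable given the past. Applying Theorem 3.1 to each deployment proves exact validity.

Now consider the event of Lemma 5.3. Its second conclusion also holds trivially for $k=0$. If $\omega_k=1$, then $g_k=\mathcal Y$. Otherwise, since $b$ averages members of $\mathcal A_{k-1}$,
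$$\mathrm{cov}(g_k)\ge\alpha-4\epsilon_k+\omega_k\beta=\alpha+\epsilon_k.$$
Also $\mathrm{cov}(\hat p_r)\ge\alpha+\epsilon$. This proves safety in safe mode.

In either case, $\mathrm{size}(g_k)-\mathrm{size}(p^*)\lesssim K\epsilon_k$. We apply Lemma 5.1 conditionally at the start of each deployment other than those of $\mathcal Y$. Relative to $\mathrm{size}(p^*)$ per round, the expected excess size is at most a constant times

- $KL/\epsilon$ in Step 1;
- $KL/\epsilon_k+K\epsilon_k\cdot L/\epsilon_k^2+K/\epsilon_k$ in iteration $k$ of Step 2;
- $S\epsilon T+K/\epsilon$ in Step 3.

The failure event adds at most $K$. Convexity and $V(\bar\alpha)\le S$ give $V(\alpha+4\epsilon)\le V(\alpha)+8S\epsilon/\beta$. Summing and using (7),
$$R_T^{\rm size}\lesssim KL/\epsilon+S\epsilon T\lesssim\sqrt{SKLT}+KL.\qquad∎$$

**Continuous labels.** Suppose that size is measured by a probability measure $\mu$ on an arbitrary label space. Take $K=S=1$. In Step 1, choose representatives by their behavior on the points $(x_i,y_i^*)$ and $(x_i,y_i')$, where $y_i'\sim\mu$. Applying the $\epsilon$-net bound to both distributions shows that representatives preserve coverage and size within $\epsilon$. The rest of the proof is unchanged and gives regret $O(\sqrt{dT\log(3T)})$.

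## 6 Lower Bounds

With full feedback, one can output $\mathcal Y$ for $O(L)$ rounds and then use the empirically smallest mixture whose empirical coverage exceeds $\alpha$ by a multiple of $\sqrt{L/t}$. Uniform convergence gives regret $\tilde O(S\sqrt{dT}+Kd)$ (compare Scott and Nowak, 2006). Our first lower bound shows that semi-bandit feedback forces the extra factor $\sqrt{K/S}$. It applies to both exactly valid and safe algorithms, and allows arbitrary output sets.

**Theorem 6.1.** *Let $2\le S\le K/2$ be an integer, $d\ge1$, and $T\ge A'Kd/S$, where $A'$ depends only on $\alpha$. There are a class of VC dimension $d+1$ and a family of distributions satisfying Assumption 2.2 with the following property. If an algorithm covers at least $\alpha T-2$ rounds in expectation under each of these distributions, then $R_T^{\rm size}\gtrsim\sqrt{SKdT}$ under one of them.*

*Proof.* Let $m=\lceil\sqrt{ST/(Kd)}\rceil$. There is one common input, of mass $\bar\alpha$, whose label is uniform on $[S]$. There are also $d$ groups of $m$ rare inputs, each input having mass $\nu=\beta/(2dm)$.

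Each group has a hidden pair $(x,y)$, chosen independently and uniformly. At this input $x$ the label is always $y$. At all other rare inputs it is uniform on $[K]$.

A rule outputs $\varnothing$ or $[S]$ on the common input, and includes at most one input–label pair from each group. This class has VC dimension $d+1$ and satisfies Assumption 2.2. For large $A'$ we have $d\nu\le\alpha$ and $\nu T\ge8$. Mixing the two rules that contain all hidden pairs gives
$$V(\alpha)\le d\nu+S(\alpha-d\nu).$$

Showing label $y$ at input $x$ contributes $1-S\,\mathbb P[y\mid x]$ to the conditional mean of $|C_t|-S\,\mathbb 1(y_t^*\in C_t)$. This contribution is nonnegative at the common input. It is $1-S$ for a hidden pair and at least $1/2$ for every other rare pair.

For group $i$, let $W_i$ count the displays of its non-hidden pairs. Let $F_i$ count the missed rounds at its hidden input. The coverage assumption gives
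$$R_T^{\rm size}\ge\sum_{i=1}^d\mathbb E\Big[\frac{W_i}2+(S-1)F_i\Big]-2S.\tag{9}$$

Fix a group, with hidden pair $(x,y)$. Couple the real run to a reference run in which all labels of this group are uniform. The runs share their inputs, their coins, and their labels away from $x$. The reference run is independent of $(x,y)$.

Let $B=mK/16$. Let $\zeta$ be the first round whose set brings the number of labels shown on this group, in the reference run, above $B$. Set $\zeta=T+1$ if there is no such round.

Before $\zeta$, the reference run displays at most $B$ pairs of the group, and covers at most $B/K$ of the group's rounds in expectation. With probability at least $1-2B/(mK)=7/8$, it neither displays $(x,y)$ nor covers a round at $x$ before $\zeta$. On this event, both runs output the same sets through round $\min\{\zeta,T\}$.

If $\zeta\le T$, it follows that $W_i\ge B-1$. Otherwise every round at $x$ is missed. By Chebyshev's inequality, there are at least $\nu T/2$ rounds at $x$ with probability at least $1/2$. Averaged over the hidden pairs, each summand in (9) is therefore at least
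$$\frac38\min\Big\{\frac{B-1}2,\frac{(S-1)\nu T}2\Big\}\gtrsim\sqrt{SKT/d}.$$
Since $\sqrt{SKdT}\ge\sqrt{A'}Kd$, the term $2S$ is absorbed for large $A'$. ∎

Our second lower bound holds separately for each distribution.

**Theorem 6.2.** *Let $\psi$ satisfy Assumption 2.1, and suppose $\psi(\theta)\ge\psi(\alpha)+\psi_1(\theta-\alpha)+\kappa(\theta-\alpha)^2$ on $[0,1]$ for some $\kappa>0$. For every $D$ under which $f(x,y^*)$ has no atoms, every exactly valid threshold algorithm, even with full feedback, satisfies*
$$R_T\ge\psi_2\alpha\beta\log T-O(1).$$

*Proof.* Let $\varphi(u)=\mathbb 1(u\le\alpha)-\alpha$, $Z=\sum_{i<t}\varphi(U_i)$ and $X=\theta_t-\alpha$. Validity under the distribution with density $1+\eta\varphi(U)$ relative to $D$ says that
$$\mathbb E\Big[\mathbb 1(U_t<\theta_t)\prod_{i\le t}(1+\eta\varphi(U_i))\Big]=\alpha\qquad(|\eta|<1).$$
The constant and linear coefficients in $\eta$ give $\mathbb EX=0$ and
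$$-\mathbb E[XZ]=\mathbb E\int_0^{\theta_t}\varphi(u)\,du=\alpha\beta-\mathbb E(-X)_+.$$

Let $r_t=\mathbb E\psi(\theta_t)-\psi(\alpha)$. It suffices to show $r_t\ge\psi_2\alpha\beta/t-O(t^{-9/8})$. We may assume $r_t\le\psi_2\alpha\beta/t$, so that $\mathbb EX^2\le r_t/\kappa=O(1/t)$.

Put $X'=X\,\mathbb 1(|X|\le t^{-1/4})$. Hölder's inequality gives
$$|\mathbb E[(X-X')Z]|\le\|X\|_2\,\|Z\|_4\,\mathbb P[|X|>t^{-1/4}]^{1/4}=O(t^{-1/8}).$$
Since $\mathbb EZ^2\le\alpha\beta t$, Cauchy–Schwarz gives $\mathbb EX'^2\ge\alpha\beta/t-O(t^{-9/8})$. Finally, $\psi$ lies above its tangent at $\alpha$, so $r_t\ge(\psi_2-O(t^{-1/4}))\,\mathbb EX'^2$. ∎

## 7 Conclusion

Exact validity does not require seeing the missed labels. For a fixed score, losing them does not change the leading term of the regret either. The statistical price of semi-bandit feedback arises when the sets must be learned, and in the worst case it is a factor $\sqrt{K/S}$ up to logarithms.

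Our results are theoretical, and Algorithm 2 enumerates a class whose size is exponential in $d$. We leave open an oracle-efficient version, the removal of the logarithm in Theorem 3.3, and the sharp dependence on $\alpha$.

## Impact Statement

These guarantees may help systems that learn only from their own suggestions. They average over inputs and assume exchangeability, so they do not ensure coverage for every subgroup or under distribution shift.

## A The Number of Disagreements

We prove (3) and show that it is optimal. In the notation of Section 4, define
$$P_n=\sum_{t\ge n}\mathbb E(\theta_t^\circ-\theta_t)_+^2,\qquad \Gamma_n(u)=\log_+\frac{\beta n}{4(N_n(u)+1)}.$$

**Lemma A.1.** *We have $P_n\lesssim n^{-1/2}\big(1+\|\Gamma_n(\alpha)\|_4\big)$.*

*Proof.* Lemmas 4.3 and 4.4 give
$$P_n\lesssim\frac1n+\int_0^\alpha\mathbb E\Big[\log\Big(1+\frac{4M_\infty(u)}{\beta n}\Big)+\Gamma_n(u)\Big]du.$$
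Put $x=\alpha-u$. By (6) and (2), $\mathbb EM_\infty(u)\lesssim x^{-2}$. By Jensen's inequality, the logarithm integrates to $O(n^{-1/2})$.

Every round $i<n$ with $U_i\ge\alpha$ is counted by $N_n(u)$ or $M_n(u)$. The number of such rounds is $\mathrm{Bin}(n-1,\beta)$. If $\Gamma_n(u)>0$, then either this number is below $\beta n/2-1$, or $M_\infty(u)\ge\beta n/4$. Hence $\mathbb P[\Gamma_n(u)>0]\lesssim1/(nx^2)$.

Since $\Gamma_n(u)\le\Gamma_n(\alpha)$, Hölder's inequality gives
$$\mathbb E\Gamma_n(u)\lesssim\|\Gamma_n(\alpha)\|_4\min\{1,(nx^2)^{-3/4}\}.$$
Integrating over $x$ proves the claim. ∎

**Lemma A.2.** *We have $\|\Gamma_n(\alpha)\|_4\lesssim1$.*

*Proof.* Since $\Gamma_n\le\log n$, we may take $n$ large, and Lemma A.1 already gives $P_n\lesssim n^{-1/2}\log(2n)$. Let $\eta=n^{-0.6}$. Let $G$ count the rounds $t<n$ with $\theta_t\ge\alpha$, and let $G^\circ$ count those with $\theta_t^\circ\ge\alpha+\eta$. Then
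$$G\ge G^\circ-n^{0.9}-\eta^{-2}\sum_{t\ge n^{0.9}}(\theta_t^\circ-\theta_t)_+^2,$$
and the last term has mean $O(n^{0.75}\log n)$. Also, $N_n(\alpha)-\beta G$ is a sum of martingale differences with variance at most $n$. Except with probability $O(n^{-0.1})$, we therefore have
$$N_n(\alpha)\ge\beta G^\circ-3n^{0.9}.$$

Consider the walk $Z_i=\alpha i-\#\{j\le i:U_j<\alpha+\eta\}$. If $Z_{t-1}\ge1$, then $\theta_t^\circ\ge\alpha+\eta$. By Pinsker's inequality, the first $n$ steps of this walk are within total variation $O(\eta\sqrt n)=O(n^{-0.1})$ of the centered walk with $\eta=0$. The centered walk spends $O(\sqrt n)$ steps in $(0,1)$ in expectation.

Let $\Pi_n$ count the positive terms among the first $n$ terms of the centered walk. Sparre Andersen's identity states that
$$\mathbb P[\Pi_n=j]=\mathbb P[\Pi_j=j]\,\mathbb P[\Pi_{n-j}=0].$$
For a nondegenerate centered walk with finite variance, the two factors are $O((j+1)^{-1/2})$ and $O((n-j+1)^{-1/2})$ (Feller, 1971, §§XII.7, XII.8 and XVIII.5). Thus $\mathbb P[\Pi_n\le j]\lesssim\sqrt{(j+1)/n}$.

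Combining these estimates,
$$\mathbb P[N_n(\alpha)\le j]\lesssim\sqrt{(j+n^{0.9})/n}.$$
Hence $\mathbb P[\Gamma_n(\alpha)>v]\lesssim e^{-v/2}+n^{-0.05}$. Integrate against $4v^3\,dv$ on $[0,\log n]$. ∎

*Proof of (3).* Both coverages have mean $\alpha$, so $\mathbb E|\theta_t-\theta_t^\circ|=2\mathbb E(\theta_t^\circ-\theta_t)_+$. By Cauchy–Schwarz and the two lemmas, the rounds in $[n,2n)$ contribute at most $2\sqrt{nP_n}\lesssim n^{1/4}$. Sum over dyadic $n$. ∎

**Theorem A.3.** *Suppose there is a single input and the score is uniform on $[0,1]$. For all large $T$, every semi-bandit threshold algorithm satisfies*
$$\sum_{t\le T}\mathbb E|\theta_t-\theta_t^\circ|\gtrsim T^{1/4}.$$

*Proof.* Let $n=\lfloor T/4\rfloor$. We may assume that the sum is at most $n^{1/4}$. Then the expected number of rounds with $|\theta_t-\theta_t^\circ|>n^{-1/2}$ is at most $n^{3/4}$.

Let $F_i(u)=\#\{j\le i:U_j\le u\}$. By Donsker's theorem, for $c\in\{-2,1\}$, the processes
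$$v\mapsto n^{-1/2}\big(F_{\lfloor nv\rfloor}(\alpha+cn^{-1/2})-\alpha nv\big)$$
converge jointly to $\sqrt{\alpha\beta}\,W_v+cv$, with a common Brownian motion $W$. With probability bounded away from zero, we therefore have both
$$\theta_i^\circ\le\alpha-2n^{-1/2}\ \text{ for all } i\in[n,2n),\qquad \alpha+n^{-1/2}\le\theta_t^\circ\le\alpha+\beta/4\ \text{ for all } t\in[3n,4n).$$
With probability tending to one, at least $3\beta n/4$ rounds in $[n,2n)$ have $U_i>\alpha$.

Let $E_t$ be the event that $\theta_t\in[\alpha,\bar\alpha]$ and at least $\beta n/2$ earlier rounds were missed with $\theta_i\le\alpha-n^{-1/2}$. The preceding estimates give
$$\sum_{t\in[3n,4n)}\mathbb P[E_t]\gtrsim n.$$

Condition on the algorithm's observations before round $t$ and on all coins. These determine $E_t$, and the missed values are independent and uniform on their intervals $(\theta_i,1)$. On $E_t$, the count $F_{t-1}(\theta_t)$ is thus a constant plus a sum of independent Bernoulli variables with total variance at least $\beta^2\sqrt n/4$. Such a sum takes each value with probability $O(n^{-1/4})$.

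Let $\ell$ be an integer of order $n^{1/4}$, with a small enough constant. On $E_t$, we then have $|F_{t-1}(\theta_t)-\rho_t^\circ|>\ell$ with conditional probability at least $1/2$.

By Chebyshev's inequality, the order statistics of ranks $\rho_t^\circ\pm\ell$ are both at least $\ell/(2t)$ away from $\theta_t^\circ$, except with probability at most $8/\ell$. Therefore
$$\sum_{t\in[3n,4n)}\mathbb E|\theta_t-\theta_t^\circ|\ge\frac{\ell}{8n}\sum_{t\in[3n,4n)}\Big(\frac{\mathbb P[E_t]}2-\frac8\ell\Big)\gtrsim n^{1/4}.\qquad∎$$
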